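# Phase transitions in risk sensitive portfolio optimization with proportional transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the optimal long-run risk sensitive value depends on the risk parameter $\gamma$ in a discrete-time market with i.i.d. log-returns, proportional transaction costs and no short selling. For any number of assets, and with no mixing condition, the value is continuously differentiable at every $\gamma<1$ near which the exponential moments of the log-returns are finite. The bound $1$ is sharp, and the result yields the dualities with downside risk and upside chance. A second derivative cannot be expected. Take two assets with finitely-valued returns and a non-lattice relative log-return, both held by a frictionless investor for some $\gamma<1$. Then, for any positive costs, the value fails to be twice differentiable on a dense subset of an interval.

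## 1. Introduction

The risk sensitive criterion is a standard way to rank long-run investment strategies, see [3]. It assigns to a wealth process $(W_n)$ the number
$$\liminf_{n\to\infty}\tfrac1n\,\mu^\gamma(\ln W_n),\qquad \mu^\gamma(Y):=\tfrac1\gamma\ln\mathbb E[e^{\gamma Y}],\quad \mu^0(Y):=\mathbb E[Y].\tag{1.1}$$
Let $\Lambda(\gamma)$ be its optimal value. Pitera and Stettner [15] studied this problem for i.i.d. log-returns under proportional transaction costs. The dependence on $\gamma$ appears in their work three times. Convexity in $\gamma$ drives their solution of the Bellman equation for $\gamma>0$. They motivate the criterion by dualities with downside risk and upside chance, in which $\gamma$ is the dual variable. Finally, they compare optimal strategies for two values of $\gamma$ in a coin-toss market.

This suggests asking how smooth $\Lambda$ is. The function $\psi(\gamma):=\gamma\Lambda(\gamma)$ plays the role of a free energy, so the question is whether the investor goes through phase transitions as risk aversion varies. We obtain two answers.

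First, there are no first order transitions below $\gamma=1$. Under a moment condition alone, $\Lambda$ is $C^1$ and $\psi$ is convex there, while a corner can occur at any prescribed $\gamma\ge1$ (Theorem 3.3 and Remark 3.4). This gives both dualities (Theorem 4.1).

Second, transaction costs can create a dense set of second order transitions. Consider two assets with finitely-valued returns, and a maximal interval of parameters on which the frictionless investor holds both. Without costs the value is analytic on this interval. With costs it always has infinitely many singular points. If the relative log-return is non-lattice, the second derivative fails to exist on a dense subset of a subinterval (Theorem 6.3). The cause is a resonance: the width of the no-action interval becomes exactly equal to a sum of price moves.

The closest earlier result we know is due to Jelito and Stettner [12]. For $\gamma\le0$ they construct a concave solution of the Bellman equation without mixing, and they prove that the value converges to the Kelly value as $\gamma\uparrow0$. We use their fixed point argument. The route from differentiability to large deviation control is due to Pham [14] for upside chance, and to Hata, Nagai and Sheu [10] and Nagai [13] for downside risk, with applications to frictionless diffusion models. See [16] for power utility asymptotics with costs. Explicit solutions with costs are known for the Black–Scholes model [8] and for logarithmic utility in certain binomial models [2].

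Section 3 combines the numéraire property of optimal wealth [1] with the change of measure and Hölder bound of [9]. Its key step is analogous to the proof that quasi-Bernoulli measures have a differentiable pressure [7, 11], with optimality supplying the required comparison of measures. The martingale in Section 5 is the portfolio weight at shadow prices, as in [8].

Section 2 sets up the model. Section 3 proves differentiability, and Section 4 derives the dualities. Section 5 describes the no-action interval for two assets, Section 6 locates the transitions, and Section 7 gives examples.

## 2. Problem formulation

Let $r(t)\in\mathbb R^d$, $t\ge1$, be i.i.d. log-returns, adapted to a filtration $(\mathcal F_t)$, with $r(t+1)$ independent of $\mathcal F_t$. Put $w(t):=e^{r(t)}$. We omit $t$ when only the law matters. We write $x\cdot y$ for the componentwise product, $|x|:=\sum_jx_j$ for $x\in\mathbb R^d_+$, and $\mathcal S$ for the unit simplex.

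Fix purchase and sale cost rates $c,h\in(0,1)^d$, and let $B:=\prod_j[1-h_j,1+c_j]$. For vectors of holdings $x,y\in\mathbb R^d_+$, write $y\preceq x$ if $\langle p,y-x\rangle\le0$ for all $p\in B$. Equivalently,
$$|y|+\langle c,[y-x]^+\rangle+\langle h,[y-x]^-\rangle\le|x|.$$
This relation is transitive and is preserved by sums and positive multiples. The capital decay function of [15] is
$$s(\pi,\pi'):=\max\{k:k\pi'\preceq\pi\}=\min_{p\in B}\frac{\langle p,\pi\rangle}{\langle p,\pi'\rangle}\in[\tilde s,1],\qquad \tilde s:=\frac{\min_j(1-h_j)}{\max_j(1+c_j)}.$$

A *plan* is an adapted pair $(x(t),y(t))$, with $x(0)$ deterministic, such that
$$0\ne y(t)\preceq x(t),\qquad x(t+1)=y(t)\cdot w(t+1).$$
Sums of plans are plans. A *strategy* is a plan with $x(0)\in\mathcal S$ that discards no money, so that $y(t)$ is the largest affordable multiple of its weight vector. Its wealth is $W_n:=|x(n)|$. By induction, the wealth of any plan started in $\mathcal S$ is at most that of the strategy with the same weights.

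Let $\Lambda(\gamma)$ be the supremum of (1.1) over strategies, and let $\psi(\gamma):=\gamma\Lambda(\gamma)$. Our standing assumption is that
$$\Gamma:=\operatorname{int}\{\gamma\in\mathbb R:\mathbb E[w_j^\gamma]<\infty\text{ for all }j\}\quad\text{is non-empty.}\tag{A.1}$$
We work on the open interval $\Gamma_1:=\Gamma\cap(-\infty,1)$.

Let $\mathcal K$ be the set of concave, positively homogeneous, $\preceq$-monotone functions $V:\mathbb R^d_+\to\mathbb R_+$ with $V(0,\dots,0,1)=1$. Monotonicity gives
$$V(\pi)\ge s(\pi,\pi')V(\pi')\ge\tilde s\,V(\pi'),\qquad\pi,\pi'\in\mathcal S.\tag{2.1}$$
The Bellman equation is
$$e^\lambda V(x)=T_\gamma V(x):=\max_{y\preceq x}\exp\mu^\gamma\big(\ln V(y\cdot w)\big).\tag{2.2}$$
For $v=\ln V$ on $\mathcal S$, this is equation (2.6) of [15]. A *Bellman strategy* is a stationary strategy given by a Borel selector of maximizers in (2.2).

The next lemma is due to [12] for $\gamma\le0$. We recall the argument, which covers all of $\Gamma_1$.

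**Lemma 2.1.** *Let $\gamma\in\Gamma_1$. Equation (2.2) has a solution $(V,\lambda)\in\mathcal K\times\mathbb R$. For any such solution and any plan,*
$$\mu^\gamma(\ln V(x(n)))\le n\lambda+\ln V(x(0)),\tag{2.3}$$
*with equality for Bellman strategies. Consequently $\lambda=\Lambda(\gamma)$, and $|\sup\mu^\gamma(\ln W_n)-n\Lambda(\gamma)|\le|\ln\tilde s|$, where the supremum is over strategies.*

*Proof.* By (2.1) and the Arzelà–Ascoli theorem, $\mathcal K$ is a compact convex subset of $C(\mathcal S)$. It contains $x\mapsto|x|$. Power means of order $\gamma<1$ are concave and increasing, so $T_\gamma$ preserves concavity. It also preserves homogeneity, and $T_\gamma V$ is monotone because $\preceq$ is transitive.

The operator is non-expansive for the supremum distance between logarithms on $\mathcal S$. Schauder's theorem, applied to $V\mapsto T_\gamma V/T_\gamma V(0,\dots,0,1)$, gives a solution. The tower property gives (2.3), and (2.1) gives the remaining claims. ∎

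## 3. Change of measure approach

Fix $\gamma_0\in\Gamma_1$, a solution $V$ of (2.2) for $\gamma_0$, and a selector. Let $\hat x^\pi$ be the holdings of the Bellman strategy started at $\pi\in\mathcal S$. Define
$$A_n^\pi:=\ln\frac{V(\hat x^\pi(n))}{V(\pi)},\qquad\frac{d\mathbb Q_n^\pi}{d\mathbb P}:=e^{\gamma_0A_n^\pi-n\psi(\gamma_0)}.$$
By Lemma 2.1, $\mathbb Q^\pi_n$ is a probability measure. We denote its expectation by $\mathbb E_n^\pi$. By (2.1), $A_n^\pi$ differs from the log-wealth by at most $|\ln\tilde s|$.

**Lemma 3.1.** *For all $n$, all $\pi,\pi'\in\mathcal S$ and every strategy,*
$$\mathbb E_n^\pi\big[W_ne^{-A_n^\pi}\big]\le\tilde s^{-2},\qquad\mathbb E_n^\pi\big[e^{A_n^{\pi'}-A_n^\pi}\big]\le\tilde s^{-2},\qquad\mathbb E_n^\pi\big[e^{(1-\gamma_0)(A_n^{\pi}-A_n^{\pi'})}\big]\le\tilde s^{-2}.$$

*Proof.* Let $x$ be the holdings of a strategy, and put $Y:=V(x(n))/V(\hat x^\pi(n))$. We apply (2.3) to the plan $\hat x^\pi+\varepsilon x$. Superadditivity gives
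$$V(\hat x^\pi(n)+\varepsilon x(n))\ge(1+\varepsilon Y)V(\hat x^\pi(n)).$$
Since $x(0)\preceq\pi/\tilde s$, we also have $V(\pi+\varepsilon x(0))\le(1+\varepsilon/\tilde s)V(\pi)$. Hence the entropic utility of $\ln(1+\varepsilon Y)$, taken under $\mathbb Q_n^\pi$ with parameter $\gamma_0$, is at most $\ln(1+\varepsilon/\tilde s)$.

Replace $Y$ by $Y\wedge k$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$ and then $k\to\infty$. This gives $\mathbb E_n^\pi[Y]\le1/\tilde s$. The first two bounds now follow from (2.1). The third is the second with $\pi$ and $\pi'$ exchanged, because $d\mathbb Q_n^{\pi'}/d\mathbb Q_n^\pi=e^{\gamma_0(A_n^{\pi'}-A_n^\pi)}$. ∎

Next, put $\chi_n(\pi,\delta):=\ln\mathbb E_n^\pi[e^{\delta A_n^\pi}]$. We have
$$\tilde s^{\,n+1}\prod_{t\le n}\min_jw_j(t)\le e^{A_n^\pi}\le\tilde s^{-1}\prod_{t\le n}\max_jw_j(t).$$
So, for fixed $n$, the variables $A^\pi_n$ have a two-sided exponential moment under $\mathbb Q^\pi_n$ that is bounded in $\pi$. Therefore, uniformly in $\pi$,
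$$\chi_n(\pi,\delta)=\delta\,\mathbb E_n^\pi[A_n^\pi]+\tfrac{\delta^2}2\operatorname{Var}_n^\pi[A_n^\pi]+O(|\delta|^3).\tag{3.1}$$
By the Markov property, $\overline\chi_n:=\sup_\pi\chi_n(\pi,\cdot)$ is subadditive in $n$ and $\underline\chi_n:=\inf_\pi\chi_n(\pi,\cdot)$ is superadditive. Hence
$$\chi:=\lim_n\overline\chi_n/n=\inf_n\overline\chi_n/n$$
is a finite convex function near $0$, with $\chi(0)=0$.

The following uniform law of large numbers takes the place of a mixing assumption.

**Lemma 3.2.** *The function $\chi$ is differentiable at $0$. With $g:=\chi'(0)$,*
$$\sup_\pi\mathbb E_n^\pi\big|A_n^\pi/n-g\big|\to0.$$

*Proof.* Let $g_-\le g_+$ be the one-sided derivatives of $\chi$ at $0$. Given $\varepsilon>0$, choose $\delta>0$ with $\chi(\delta)<\delta(g_++\varepsilon)$. Then
$$\sup_\pi\mathbb E_n^\pi\big[(A_n^\pi-n(g_++\varepsilon))^+\big]\le\delta^{-1}e^{\overline\chi_n(\delta)-n\delta(g_++\varepsilon)}\to0.$$
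Together with the symmetric bound, this gives
$$\sup_\pi\mathbb E_n^\pi\big[(A_n^\pi/n-g_+)^++(g_--A_n^\pi/n)^+\big]\to0.\tag{3.2}$$
It remains to show that $g_-=g_+$.

From $\chi\le\overline\chi_n/n$ and (3.1) we get $ng_+\le\sup_\pi\mathbb E_n^\pi[A_n^\pi]$. Choose $\pi_n$ with $\mathbb E_n^{\pi_n}[A_n^{\pi_n}]\ge ng_+-1$. By (3.2),
$$\mathbb E_n^{\pi_n}|A_n^{\pi_n}/n-g_+|\to0.$$
In the same way, there are $\pi_n'$ with $\mathbb E_n^{\pi_n'}|A_n^{\pi_n'}/n-g_-|\to0$.

Since $\gamma_0<1$, Lemma 3.1 controls both tails of $A_n^{\pi_n}-A_n^{\pi_n'}$ under $\mathbb Q_n^{\pi_n}$, uniformly in $n$. So there is a constant $K$ such that, for every $\varepsilon>0$ and all large $n$, the event
$$\big\{|A_n^{\pi_n}-A_n^{\pi_n'}|\le K,\ |A_n^{\pi_n}/n-g_+|\le\varepsilon\big\}$$
has $\mathbb Q_n^{\pi_n}$-probability at least $\frac12$. Its $\mathbb Q_n^{\pi_n'}$-probability is then at least $\frac12e^{-|\gamma_0|K}$. For large $n$ it must therefore meet $\{|A_n^{\pi_n'}/n-g_-|\le\varepsilon\}$. Thus $g_+-g_-\le2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

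We can now exclude first order transitions.

**Theorem 3.3.** *Assume (A.1). Then $\Lambda$ is continuously differentiable on $\Gamma_1$, and $\psi$ is convex on $\Gamma_1$. For each $\gamma_0\in\Gamma_1$, the derivative $\psi'(\gamma_0)$ is the constant $g$ of Lemma 3.2. If $0\in\Gamma$, then*
$$\Lambda'(0)=\tfrac12\lim_{n\to\infty}\tfrac1n\operatorname{Var}[\ln W_n],$$
*where $W_n$ is the wealth of any Bellman strategy for $\gamma=0$.*

*Proof.* Fix $\pi$, and let $\gamma=\gamma_0+\delta\ne0$ with $\delta$ small. Using the Bellman strategy for $\gamma_0$ in the problem with parameter $\gamma$ gives
$$n\Lambda(\gamma)\ge\tfrac1\gamma\big(n\psi(\gamma_0)+\chi_n(\pi,\delta)\big)-O(1).$$

For the opposite bound we use the reverse Hölder inequality
$$\mu^\gamma(\ln W_n)\le\ln\mathbb E[W_nY]-\mu^{\gamma/(\gamma-1)}(\ln Y),\qquad Y:=e^{(\gamma_0-1)A_n^\pi}.$$
Lemma 3.1 gives $\mathbb E[W_nY]\le\tilde s^{-2}e^{n\psi(\gamma_0)}$ for every strategy. Since $\gamma(1-\gamma_0)/(1-\gamma)=\gamma_0+\delta/(1-\gamma)$, we obtain
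$$n\Lambda(\gamma)\le\tfrac1\gamma\Big(n\psi(\gamma_0)+(1-\gamma)\chi_n\big(\pi,\tfrac\delta{1-\gamma}\big)\Big)+O(1).$$
Thus, up to $O(1/n)$, the difference $\psi(\gamma)-\psi(\gamma_0)$ lies between
$$\tfrac1n\chi_n(\pi,\delta)\qquad\text{and}\qquad\tfrac{1-\gamma}n\,\chi_n\big(\pi,\tfrac\delta{1-\gamma}\big).\tag{3.3}$$

By Jensen's inequality and Lemma 3.2, all limit points of $\chi_n(\pi,\delta)/n$ lie in $[g\delta,\chi(\delta)]$. Consequently,
$$g\delta\le\psi(\gamma_0+\delta)-\psi(\gamma_0)\le g\delta+o(\delta).$$
So $\psi$ is differentiable and lies locally above each of its tangents. It is therefore convex, and hence $C^1$. This proves the claims about $\Lambda$ away from $0$.

Now let $\gamma_0=0\in\Gamma$. Then $\mathbb Q_n^\pi=\mathbb P$, and $A_n^\pi-n\Lambda(0)$ is a martingale. So $\sup_\pi\operatorname{Var}[A_n^\pi]$ is subadditive. By Lemma 3.1, the differences $A_n^\pi-A_n^{\pi'}$ are uniformly bounded in $L^2$. Hence $\operatorname{Var}[A_n^\pi]/n$ converges to a constant $\sigma^2$, uniformly in $\pi$.

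For each $k$, the limit points of $\chi_n(\pi,\delta)/n$ lie in $[\underline\chi_k(\delta)/k,\overline\chi_k(\delta)/k]$. Applying (3.1) with $k$ large, and then (3.3), we get
$$\psi(\gamma)=\gamma\Lambda(0)+\tfrac12\sigma^2\gamma^2+o(\gamma^2).$$
A second order expansion of a convex function can be differentiated, as one sees by comparing the derivative with chords. So $\psi'(\gamma)=\Lambda(0)+\sigma^2\gamma+o(\gamma)$, and
$$\Lambda'(\gamma)=\frac{\gamma\psi'(\gamma)-\psi(\gamma)}{\gamma^2}\to\frac{\sigma^2}2=\Lambda'(0).\qquad∎$$

**Remark 3.4** (Sharpness). For $\gamma\ge1$ we have $\langle\pi,w\rangle^\gamma\le\sum_j\pi_jw_j^\gamma$, so $\Lambda(\gamma)=\max_j\mu^\gamma(r_j)$. Given $\gamma_0\ge1$, take $d=2$, $w_2\equiv1$ and a two-valued $w_1$ with $\mathbb E[w_1^{\gamma_0}]=1$. Since $\Lambda$ is non-decreasing and non-negative, it vanishes for $\gamma\le\gamma_0$. For $\gamma\ge\gamma_0$ it equals $\mu^\gamma(r_1)$, which has positive slope. So $\Lambda$ has a corner at $\gamma_0$.

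## 4. Downside risk and upside chance

Let $I(\kappa):=\sup_{\gamma\in\Gamma_1}(\gamma\kappa-\psi(\gamma))$. A corner of $\psi$ would leave a range of target growth rates $\kappa$ that are not of the form $\psi'(\gamma)$. By Theorem 3.3 there are no such gaps, and the two ranges below are intervals.

**Theorem 4.1.** *Assume (A.1), and fix the initial portfolio. Infima and suprema are taken over strategies.*

1. *If $\kappa$ is interior to $\psi'(\Gamma\cap(-\infty,0))$, then*
$$\lim_n\tfrac1n\ln\inf\mathbb P[\ln W_n\le n\kappa]=-I(\kappa).$$
*This rate is attained by any Bellman strategy for a parameter $\gamma<0$ with $\psi'(\gamma)=\kappa$.*
2. *If $\kappa$ is interior to $\psi'(\Gamma\cap(0,1))$, then*
$$\lim_n\tfrac1n\ln\sup\mathbb P[\ln W_n\ge n\kappa]=-I(\kappa).$$
3. *One strategy, independent of $n$ and $\kappa$, attains all these rates.*

*Proof.* If $\psi'(\gamma)=\kappa$, then $I(\kappa)=\gamma\kappa-\psi(\gamma)$. Both upper bounds follow from Markov's inequality for $W_n^\gamma$ and Lemma 2.1.

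For the lower bounds, take $\gamma_0\in\Gamma_1$ and put $\kappa_0:=\psi'(\gamma_0)$. By Lemma 3.2, the event $E_n:=\{|A_n^\pi/n-\kappa_0|\le\varepsilon\}$ has $\mathbb Q_n^\pi$-probability tending to one. Every event $E\subset E_n$ satisfies
$$\mathbb P[E]\ge e^{-n(I(\kappa_0)+|\gamma_0|\varepsilon)}\,\mathbb Q_n^\pi[E].\tag{4.1}$$

For part 1, take $\kappa_0+\varepsilon<\kappa$ and $E:=E_n\cap\{W_n\le4\tilde s^{-2}e^{A_n^\pi}\}$. By Lemma 3.1, $\mathbb Q_n^\pi[E]\ge\frac12$ for large $n$, uniformly over strategies. Also $\ln W_n\le n\kappa$ on $E$ for large $n$.

For part 2, take $\kappa_0-\varepsilon>\kappa$ and $E:=E_n$, and use the Bellman strategy for $\gamma_0$.

In both cases let $\varepsilon\to0$ and $\kappa_0\to\kappa$. This is possible because $\psi'$ is continuous, and $I$ is continuous at $\kappa$.

For part 3 we split the capital, as in [5]. Let $(\gamma_k)_{k\ge1}$ be dense in $\Gamma_1$, and invest $2^{-k}$ in a Bellman strategy for $\gamma_k$. The sum is a plan. So some strategy has at least $2^{-k}$ times the wealth of the $k$th Bellman strategy, for every $k$. The upper bound in part 1 and the lower bound in part 2 pass to this strategy by continuity of $\psi$ and $\psi'$. ∎

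## 5. The no-action interval

From now on we assume that
$$d=2\quad\text{and}\quad w\text{ takes finitely many values}.\tag{A.2}$$
Define
$$\nu_-(\gamma):=\frac{\mathbb E[w_2^{\gamma-1}w_1]}{\mathbb E[w_2^\gamma]},\qquad\nu_+(\gamma):=\frac{\mathbb E[w_1^{\gamma-1}w_2]}{\mathbb E[w_1^\gamma]},\qquad\Gamma_*:=\{\gamma<1:\nu_-(\gamma)>1,\ \nu_+(\gamma)>1\}.$$
The open set $\Gamma_*$ consists of the parameters for which neither asset alone is optimal without costs. On this set the frictionless value is analytic, by the implicit function theorem.

We assume that $\Gamma_*$ is non-empty. Then the relative log-return $\xi:=r_1-r_2$ has extreme values $\xi_{\min}<0<\xi_{\max}$. Put
$$a:=\ln\frac{1+c_1}{1-h_2},\qquad b:=\ln\frac{1+c_2}{1-h_1},\qquad\phi(z):=\frac{e^z}{1+e^z}.$$
For $\gamma\in\Gamma_*$ and a solution $V\in\mathcal K$, use the coordinate $z=\ln(x_1/x_2)$ and set
$$u(z):=\ln V(e^z,1),\qquad f(z):=\mu^\gamma\big(r_2+u(z+\xi)\big)-\Lambda(\gamma).$$
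Thus $u\ge f$, with equality where it is optimal not to trade.

Under $\mathbb Q_z$, let $Z$ be the chain started at $z$ with steps $Z_{t+1}=Z_t+\xi(t+1)$, where the law of $r(t+1)$ is reweighted by the density
$$\exp\big[\gamma\big(r_2(t+1)-\Lambda(\gamma)+u(Z_{t+1})-f(Z_t)\big)\big].\tag{5.1}$$
We write $\mathbb E_z$ and $\operatorname{Var}_z$ for its expectation and variance.

Since $u$ is $1$-Lipschitz, the transition probabilities are Lipschitz in the state. They are also bounded below, locally uniformly in $\gamma$. So exit times from intervals of bounded length have uniformly exponential tails.

Until differentiability is established, primes denote right derivatives. Monotonicity of $V$ and the chain rule give
$$\phi(z-b)\le u'(z)\le\phi(z+a),\qquad f'(z)=\mathbb E_z[u'(Z_1)].\tag{5.2}$$
Define $m$ by $f'(z)=\phi(z+m(z))$. Then $e^m$ is the marginal rate of substitution of the concave homogeneous function maximized in (2.2). In particular, $m$ is non-increasing.

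**Lemma 5.1.** *Let $\gamma\in\Gamma_*$. There are finite $z_-<z_+$ such that*
$$u'=\phi(\cdot+a)\text{ on }(-\infty,z_-],\qquad u=f\text{ on }[z_-,z_+],\qquad u'=\phi(\cdot-b)\text{ on }[z_+,\infty).$$
*The functions $u'$ and $f'$ are Lipschitz, $m(z_-)=a$, $m(z_+)=-b$, and*
$$m(-\infty)=a+\ln\nu_-(\gamma),\qquad m(+\infty)=-b-\ln\nu_+(\gamma).\tag{5.3}$$

*Proof.* By concavity, it is optimal to buy the first asset while $m\ge a$, to sell it while $m\le-b$, and otherwise not to trade. This is the classical barrier structure, cf. [4]. Hence
$$u'(z)=\phi(z+\bar m(z)),\qquad\bar m:=\max(-b,\min(m,a)).$$
Letting $z\to-\infty$ in the identity in (5.2) gives $m(-\infty)=\bar m(-\infty)+\ln\nu_-$. As $\nu_->1$, this forces $m(-\infty)>a$. The other end is symmetric. This proves (5.3) and shows that
$$z_-:=\inf\{z:m(z)<a\},\qquad z_+:=\inf\{z:m(z)\le-b\}$$
are finite.

Let $0<\varepsilon\le1$. Since $\bar m$ is non-increasing, $u'(z+\varepsilon)-u'(z)\le\varepsilon/4$. For the opposite bound, consider
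$$d_\varepsilon(z):=[u'(z)-u'(z+\varepsilon)]^+,$$
which vanishes outside $[z_--1,z_+]$. The function $u'$ is the median of $f'$ and two increasing functions. So (5.2) gives
$$d_\varepsilon(z)\le[f'(z)-f'(z+\varepsilon)]^+\le\mathbb E_z[d_\varepsilon(Z_1)]+C\varepsilon.$$
Stopping at the exit from $[z_--1,z_+]$ yields $d_\varepsilon\le C'\varepsilon$. Thus $u'$ is Lipschitz, and so is $f'$. The remaining claims follow from continuity of $m$. ∎

We call $D:=z_+-z_-$ the *width* of the no-action interval.

**Lemma 5.2.** *Let $\gamma\in\Gamma_*$, and let $\tau$ be the exit time of $Z$ from $(z_-,z_+)$. For almost every $z$ in this interval,*
$$-m'(z)=(1-\gamma)\frac{\operatorname{Var}_z[u'(Z_\tau)]}{u'(z)(1-u'(z))}.\tag{5.4}$$
*In particular, $D\ge(a+b)/(1-\gamma)$.*

*Moreover, $|u''|,|f''|\le C$ almost everywhere, and $-m'\ge1/C$ almost everywhere within distance $1/C$ of $z_\pm$. The constant $C$ depends only on the market, the costs, and upper bounds for $|\gamma|$, $(1-\gamma)^{-1}$ and $|z_\pm|$.*

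*Proof.* Put $K_u:=u'(1-u')-u''$ and $K_f:=f'(1-f')-f''$. Then $K_f=-m'f'(1-f')\ge0$. Also, $K_u$ equals $K_f$ inside the no-action interval and vanishes outside it. Differentiating (5.2) gives $f''(z)=\mathbb E_z[u''(Z_1)]+\gamma\operatorname{Var}_z[u'(Z_1)]$. Therefore
$$K_f(z)=\mathbb E_z[K_u(Z_1)]+(1-\gamma)\operatorname{Var}_z[u'(Z_1)]\quad\text{a.e.}\tag{5.5}$$

For almost every starting point, the chain never visits the exceptional null set. By (5.2), $u'(Z_{t\wedge\tau})$ is a martingale. Iterating (5.5) up to $\tau$ thus gives
$$K_u(z)=(1-\gamma)\operatorname{Var}_z[u'(Z_\tau)],$$
which is (5.4).

Since $0<u'<1$, the fraction in (5.4) is at most one. Integrating over the interval gives the bound on $D$. The formulas for $K_u$ and $K_f$ also bound $u''$ and $f''$.

Finally, (5.5) gives
$$K_f(z)\ge(1-\gamma)\,\mathbb Q_z[\xi(1)=\xi_{\min}]\,\big(f'(z)-u'(z+\xi_{\min})\big)^2.$$
At $z=z_-$ the last bracket equals $\phi(z_-+a)-\phi(z_-+\xi_{\min}+a)>0$. It is Lipschitz in $z$, which gives the lower bound near $z_-$. Near $z_+$, use $\xi_{\max}$. ∎

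By Lemma 5.1 and the normalization $V(0,1)=1$, there is a constant $\rho$ such that $u=k_-$ to the left of $z_-$ and $u=k_+$ to the right of $z_+$, where
$$k_-(z,\rho):=\ln(1+e^{z+a}),\qquad k_+(z,\rho):=\rho+\ln(1+e^{z-b}).$$
By (5.2), $u\le\min(k_-,k_+)$ everywhere.

**Lemma 5.3.** *For $\gamma\in\Gamma_*$ the solution $V\in\mathcal K$ is unique, and $z_-$, $z_+$ and $\rho$ are continuous in $\gamma$. If $\bar\gamma$ is the right endpoint of a component of $\Gamma_*$, then $D(\gamma)\to\infty$ as $\gamma\uparrow\bar\gamma$.*

*Proof.* Let $u$ and $\tilde u$ come from two solutions. The difference $\tilde u-u$ is constant near $\pm\infty$. By (5.2), it attains its maximum somewhere in $[\tilde z_-,\tilde z_+]$.

At a maximum point $z$ in this interval we have $(\tilde u-u)(z)\le(\tilde f-f)(z)$. This forces every possible value of $z+\xi$ to be a maximum point. So there is a maximum point $z'<\tilde z_-$. At that point $u'(z')=\phi(z'+a)$, whence $\bar m=a$ on $(-\infty,z']$. The maximum of $\tilde u-u$ therefore equals its value at $-\infty$, which is zero. By symmetry, $\tilde u=u$.

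Uniqueness and compactness of $\mathcal K$ imply that $V$, and hence $\rho$, is continuous in $\gamma$. Convergence of differentiable concave functions to a differentiable limit implies convergence of derivatives. So $m(z)$ is continuous in $\gamma$. By Lemma 5.2, $z_-$ and $z_+$ are the unique roots of $m=a$ and $m=-b$, so they are continuous too.

Suppose that $D$ stays bounded along a sequence $\gamma_n\uparrow\bar\gamma$. By (5.2), the variance in (5.4) is at most $Ce^{-2|z_-|}$ and the denominator is at least $C^{-1}e^{-|z_-|}$. Integrating (5.4) gives
$$a+b\le C'(1-\gamma_n)e^{-|z_-(\gamma_n)|}.$$
Hence $\bar\gamma<1$ and the barriers stay bounded. By Lemma 5.2 and (5.3), both $\nu_\pm(\gamma_n)$ then stay bounded away from one. So $\bar\gamma\in\Gamma_*$, which is a contradiction. ∎

## 6. Excursion approach

Let $\Sigma_t:=\xi(1)+\dots+\xi(t)$. Call a number $D_0>0$ *resonant* if, with positive probability, one of the walks $\Sigma$ and $-\Sigma$ equals $D_0$ at the first time $t\ge1$ at which it lies outside $(0,D_0)$. There are countably many resonant numbers. We call $\xi$ *lattice* if all its values lie in $\eta\mathbb Z$ for some $\eta>0$.

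Fix $\gamma_0\in\Gamma_*$ and put $D_0:=D(\gamma_0)$. We compare the problem near $\gamma_0$ with an analytic problem in which the trading dates are frozen.

For $j\in\{-,+\}$, let $\tau_j$ be the first $t\ge1$ such that
$$z_j(\gamma_0)+\Sigma_t\notin(z_-(\gamma_0),z_+(\gamma_0)),$$
and let $e_j\in\{-,+\}$ be the side of exit. These variables depend on $\gamma_0$ only through $D_0$. Define
$$\Xi_j(z,\rho,\lambda):=\sum_{t=1}^{\tau_j}(r_2(t)-\lambda)+k_{e_j}(z+\Sigma_{\tau_j},\rho)-k_j(z,\rho),\qquad H_j(z,\rho,\lambda,\gamma):=\mu^\gamma(\Xi_j).$$

For $\gamma$ near $\gamma_0$, evaluate $\Xi_j$ at the true values $(z_j,\rho,\Lambda)(\gamma)$, and put $Z_t:=z_j(\gamma)+\Sigma_t$. Telescoping gives
$$\Xi_j=N_j+U_j-L_j,\tag{6.1}$$
where
$$N_j:=\sum_{t<\tau_j}\big(r_2(t+1)-\Lambda+u(Z_{t+1})-f(Z_t)\big),$$
$$U_j:=(k_{e_j}-u)(Z_{\tau_j})\ge0,\qquad L_j:=\sum_{t<\tau_j}(u-f)(Z_t)\ge0.$$
By (5.1), $e^{\gamma N_j}$ is the density of $\mathbb Q_{z_j}$ up to time $\tau_j$, and $\mu^\gamma(N_j)=0$. For $\gamma=0$ the last identity follows by optional stopping. At $\gamma=\gamma_0$ we have $U_j=L_j=0$.

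**Lemma 6.1.** *The function $H_j$ is analytic near $(z_j(\gamma_0),\rho(\gamma_0),\Lambda(\gamma_0),\gamma_0)$. At these points,*
$$H_j=\partial_zH_j=0,\qquad\partial_z^2H_j<0,\qquad\partial_\lambda H_j<0,\qquad\partial_\rho H_+<0<\partial_\rho H_-.\tag{6.2}$$
*Consequently, the four equations $H_j(z_j,\rho,\lambda,\gamma)=\partial_zH_j(z_j,\rho,\lambda,\gamma)=0$ have a locally unique analytic solution $(z_-^0,z_+^0,\rho^0,\Lambda^0)(\gamma)$. It agrees with the true values at $\gamma_0$.*

*Proof.* Use $\mathbb Q_{z_j}$ and $N_j$ for the parameter $\gamma_0$. Then
$$\mathbb E[e^{\gamma\Xi_j}]=\mathbb E_{z_j}[e^{\gamma\Xi_j-\gamma_0N_j}].$$
On a complex $\varepsilon$-neighbourhood of the base point, the exponent is holomorphic and bounded in modulus by $C\varepsilon\tau_j$. Since $\tau_j$ has an exponential tail, the expectation is holomorphic for small $\varepsilon$. It equals one at the base point and whenever $\gamma=0$. So $H_j$ is analytic and vanishes at the base point.

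Put $\theta:=u'(Z_{\tau_j})$. By (5.2), $\mathbb E_{z_j}[\theta]=u'(z_j)$, which says that $\partial_zH_j=0$. Since $k_\pm''=k_\pm'(1-k_\pm')$, a second differentiation gives
$$\partial_z^2H_j=-(1-\gamma_0)\operatorname{Var}_{z_j}[\theta].$$
This is negative, because a first step out of the interval gives $\theta\ne u'(z_j)$. Finally,
$$\partial_\lambda H_j=-\mathbb E_{z_j}[\tau_j],\qquad\partial_\rho H_-=\mathbb Q_{z_-}[e_-=+],\qquad\partial_\rho H_+=-\mathbb Q_{z_+}[e_+=-].$$
This proves (6.2). The Jacobian of the four equations is block triangular and, by these signs, invertible. The analytic implicit function theorem completes the proof. ∎

Write
$$\Delta:=D(\gamma)-D_0,\qquad\Delta^0:=z_+^0(\gamma)-z_-^0(\gamma)-D_0$$
for the true and the frozen change of width. The next result shows that the frozen problem is accurate to second order, except when a resonant interval widens.

**Proposition 6.2.** *As $\gamma\to\gamma_0$, the following hold.*

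1. *If $D_0$ is not resonant, or if $\Delta\le0$, then*
$$\Delta^0=\Delta+o(|\Delta|),\qquad\Lambda^0(\gamma)-\Lambda(\gamma)=o(\Delta^2).$$
*If $\xi$ is lattice, both remainders vanish for $\gamma$ close to $\gamma_0$.*
2. *If $D_0$ is resonant and $\Delta>0$, then for a constant $C$,*
$$\Delta/2\le\Delta^0\le C\Delta,\qquad\Lambda^0(\gamma)-\Lambda(\gamma)\ge\Delta^2/C.$$

*Proof.* Let $\hat H_j$ and $\hat H_j'$ be the values of $H_j$ and $\partial_zH_j$ at the true point $(z_j(\gamma),\rho(\gamma),\Lambda(\gamma),\gamma)$. By Theorem 3.3 and Lemma 5.3, this point tends to the base point. We first relate these residuals to the distance between the two solutions, and then estimate them.

The Jacobian in Lemma 6.1 is invertible, so
$$\sum_j|z_j-z_j^0|\le C\sum_j\big(|\hat H_j|+|\hat H_j'|\big).\tag{6.3}$$
Taylor's formula in $z$ at the frozen solution, followed by the mean value theorem in $(\rho,\lambda)$, gives
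$$\hat H_j+\alpha_j(z_j-z_j^0)^2=(\rho-\rho^0)\,\partial_\rho H_j+(\Lambda-\Lambda^0)\,\partial_\lambda H_j.$$
Here the derivatives are taken at intermediate points, and $\alpha_j$ tends to a positive limit. Solving these two linear equations with the signs in (6.2) yields
$$\Lambda^0-\Lambda=\sum_j\omega_j\big(\hat H_j+\alpha_j(z_j-z_j^0)^2\big),\qquad|\rho-\rho^0|\le C\sum_j\big(|\hat H_j|+(z_j-z_j^0)^2\big),\tag{6.4}$$
where each $\omega_j$ tends to a positive limit.

We now estimate the residuals. There are two configurations.

- If $\Delta\ge0$, the chain stays in $[z_-,z_+]$ before $\tau_j$, so $L_j=0$. At time $\tau_j$ it can fall short of the opposite barrier by at most $\Delta$.
- If $\Delta\le0$, then $U_j=0$. Before $\tau_j$ the chain can pass the opposite barrier by at most $|\Delta|$.

The functions $k_\pm-u$ and $u-f$ vanish at the corresponding barriers, together with their first derivatives. By Lemma 5.2, $U_j+L_j\le C\Delta^2\tau_j$. Using (6.1) and the uniform exponential tail of $\tau_j$, we obtain
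$$\hat H_j=\mathbb E_{z_j}[U_j-L_j]+O(\Delta^4).\tag{6.5}$$
Likewise, $\hat H_j'$ is the mean of $k_{e_j}'(Z_{\tau_j})-u'(z_j)$ under $\mathbb Q_{z_j}$ reweighted in proportion to $e^{\gamma(U_j-L_j)}$. Removing this weight and using (5.2) gives
$$\hat H_j'=\mathbb E_{z_j}\Big[(k_{e_j}'-u')(Z_{\tau_j})+\sum_{t<\tau_j}(f'-u')(Z_t)\Big]+O(\Delta^2).\tag{6.6}$$
The integrand in (6.6) is bounded in modulus by $C|\Delta|\tau_j$.

*Part 1.* In this case the integrands in (6.5) and (6.6) vanish outside the event
$$E:=\big\{0<\big||\Sigma_t|-D_0\big|<|\Delta|\text{ for some }t\le\tau_j\big\}.$$
Each $\Sigma_t$ takes finitely many values. So, for any $n$, we have $E\subset\{\tau_j>n\}$ once $|\Delta|$ is small enough. Hence $\mathbb E_{z_j}[\tau_j1_E]\to0$, and
$$\hat H_j=o(\Delta^2),\qquad\hat H_j'=o(|\Delta|).$$
The claim follows from (6.3) and (6.4). If $\xi$ is lattice, then $E$ is empty for small $|\Delta|$, and the residuals are exactly zero.

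*Part 2.* Here $L_j=0$, so $\hat H_j\ge0$ for both $j$. For at least one $j$, resonance provides a fixed finite path that stops exactly $\Delta$ short of the opposite barrier. Its $\mathbb Q_{z_j}$-probability is bounded below. On this path the lower bound for $-m'$ in Lemma 5.2 gives $U_j\ge\Delta^2/C$. By (6.4) and (6.5), $\Lambda^0-\Lambda\ge\Delta^2/C'$.

Next, $\hat H_j=O(\Delta^2)$ and $\hat H_j'=O(\Delta)$. By (6.3), $z_j-z_j^0=O(\Delta)$, so $\Delta^0\le C\Delta$. By (6.4), $\rho-\rho^0$ and $\Lambda-\Lambda^0$ are $O(\Delta^2)$. Therefore
$$\hat H_j'=-\alpha_j'(z_j-z_j^0)+O(\Delta^2),$$
where $\alpha_j'$ tends to a positive limit.

Since $k_+'\le u'\le k_-'$, formula (6.6) gives $\hat H_-'\le C\Delta^2$ and $\hat H_+'\ge-C\Delta^2$. Thus $z_-^0\le z_-+C'\Delta^2$ and $z_+^0\ge z_+-C'\Delta^2$. It follows that $\Delta^0\ge\Delta/2$ for small $\Delta$. ∎

We come to the second main result.

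**Theorem 6.3.** *Assume (A.2). Let $J$ be a component of $\Gamma_*$ with right endpoint $\bar\gamma$, and let $M:=\xi_{\max}-\xi_{\min}$.*

1. *The function $\Lambda$ is twice differentiable on $J$ outside a countable set.*
2. *If $\xi$ is not lattice, the points at which $\Lambda$ is not twice differentiable are dense in $\{\gamma\in J:D(\gamma)>M\}$. This open set contains a left neighbourhood of $\bar\gamma$, and it contains every $\gamma\in J$ with $\gamma>1-(a+b)/M$.*
3. *If $\xi$ is lattice, the points of $J$ at which $\Lambda$ is not analytic have no accumulation point in $J$, but they accumulate at $\bar\gamma$.*

*Proof.* We begin with two observations.

*Level sets of $D$ have no accumulation point in $J$.* By Proposition 6.2, near any $\gamma_0\in J$ the function $D-D(\gamma_0)$ has the same zeros as the analytic function $\Delta^0$. So the set of accumulation points of a level set is both open and closed in $J$. By Lemma 5.3, $D$ is not constant on $J$, so this set is empty. In particular, $D(\gamma)$ is resonant for only countably many $\gamma\in J$.

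*Every finite sum $D_0>M$ of values of $\xi$ is resonant.* Discard zero summands and order the others as follows. Use a negative summand if one remains and the current sum exceeds $|\xi_{\min}|$. Otherwise use a positive summand. A negative step leaves the sum positive. A positive step either ends at or below $M$, or is taken when only positive summands remain. So the partial sums stay in $(0,D_0)$ until the last step.

As $\xi$ takes both signs, finite sums of its values are dense in $\mathbb R$ in the non-lattice case. In the lattice case they form a full lattice. See [6, Section V.4a].

*Part 1.* If $D(\gamma_0)$ is not resonant, Proposition 6.2 gives $\Lambda=\Lambda^0+o((\gamma-\gamma_0)^2)$. The convex function $\psi$ thus has a second order expansion at $\gamma_0$, and so is twice differentiable there. For $\gamma_0\ne0$ the same holds for $\Lambda$.

*Part 2.* Let $\beta(\gamma_0)$ be the derivative of $\Delta^0$ at $\gamma_0$, for the problem frozen at $\gamma_0$.

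Suppose that $D(\gamma_0)$ is resonant and $\beta(\gamma_0)\ne0$. By Proposition 6.2, $\Delta$ is comparable to $\beta(\gamma_0)(\gamma-\gamma_0)$ and has the same sign. So $\Lambda^0-\Lambda$ is $o((\gamma-\gamma_0)^2)$ on one side of $\gamma_0$, and at least $(\gamma-\gamma_0)^2/C$ on the other. Since $\Lambda^0$ is analytic, $\Lambda$ is not twice differentiable at $\gamma_0$.

It remains to find such a point in any open interval $J'\subset\{\gamma\in J:D(\gamma)>M\}$. Wherever $D(\gamma)$ is not resonant, Proposition 6.2 gives $D'(\gamma)=\beta(\gamma)$. A continuous function whose derivative vanishes outside a countable set is constant, and $D$ is not constant on $J'$. So there is $\gamma_*\in J'\setminus\{0\}$ with $D(\gamma_*)$ non-resonant and $\beta(\gamma_*)\ne0$.

We claim that $\beta$ is continuous at $\gamma_*$. By the implicit function theorem, $\beta(\gamma_0)$ is a rational function, with non-zero denominator, of the first and second derivatives of $H_\pm$ at their base points. For $\gamma_0\ne0$, these derivatives are polynomials in $\gamma_0^{\pm1}$ and in $\mathbb Q_{z_j}$-expectations of path functionals bounded by $C\tau_j^2$.

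As $D(\gamma_*)$ is not resonant, for every $n$ the stopping rules for $\gamma_0$ and $\gamma_*$ agree up to time $n$ once $\gamma_0$ is close to $\gamma_*$. The contribution of each path of length at most $n$ is continuous in $\gamma_0$ by Lemma 5.3. Longer paths contribute uniformly little, by the exponential tail bound. This proves the claim.

Hence $\beta\ne0$ on an interval $J''\subset J'$ around $\gamma_*$. The image $D(J'')$ is a non-degenerate interval in $(M,\infty)$, so it contains a resonant number. This proves density. The description of the set $\{D>M\}$ follows from Lemmas 5.2 and 5.3.

*Part 3.* If $D(\gamma_0)$ is not resonant, then $\Lambda=\Lambda^0$ near $\gamma_0$. Resonant numbers now lie in a lattice, and $D$ is locally bounded. So the remaining parameters do not accumulate in $J$.

Given $\gamma_1\in J$, choose a resonant $D_0>D(\gamma_1)$. By Lemma 5.3 and the first observation, $D-D_0$ changes sign at an isolated zero $\gamma_0\in(\gamma_1,\bar\gamma)$. By Proposition 6.2, $\Lambda=\Lambda^0$ on one side of $\gamma_0$ and $\Lambda<\Lambda^0$ on the other. So $\Lambda$ is not analytic at $\gamma_0$. ∎

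**Remark 6.4.** In the lattice case, a transition is of second order whenever $\beta(\gamma_0)\ne0$. We do not prove that this holds at every transition. We also do not know whether $\Lambda'$ is locally Lipschitz under (A.1) alone.

## 7. Examples

In each example, $\Lambda$ is $C^1$ on $(-\infty,1)$ by Theorem 3.3, and the frictionless value is analytic on $\Gamma_*$.

**Example 7.1** (The toy market of [15]). Let $w$ equal $(1.5,0.5)$ or $(0.6,1.8)$, with equal probabilities. Then $\xi=\pm\ln3$. The condition $\nu_+>1$ holds for all $\gamma<1$, while $\nu_->1$ reads $3.6^{1-\gamma}>1.2$. So
$$\Gamma_*=(-\infty,\bar\gamma),\qquad\bar\gamma=\frac{\ln3}{\ln3.6}\approx0.858.$$
For any positive costs, this market has infinitely many isolated phase transitions, and they accumulate at $\bar\gamma$.

**Example 7.2** (An explicit interval of dense transitions). Let $w=(1.01,1)$ with probability $2/3$ and $w=(1,1.02)$ with probability $1/3$. A direct computation gives $\Gamma_*=(-\infty,1)$. The ratio $\ln1.01/\ln1.02$ is irrational by unique factorization, and $M<0.03$.

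Take the costs $c=(0.1,0.2)$ and $h=(0.2,0.1)$ of the toy example in [15]. Then $a+b=\ln(11/6)>0.6$. So $\Lambda$ fails to be twice differentiable on a dense subset of $(-19,1)$. In particular, it is $C^2$ on no subinterval of $(-19,1)$.

**Example 7.3** (Risk aversion with arbitrarily small costs). Let $w_2\equiv1$, and let $w_1$ equal $1.2$ or $0.9$ with equal probabilities. Then $\xi$ is not lattice, and
$$\Gamma_*=(-\infty,\bar\gamma),\qquad\bar\gamma=1-\frac{\ln2}{\ln(4/3)}\approx-1.41.$$
However small the positive costs are, second order transitions are dense in an interval of negative parameters ending at $\bar\gamma$.
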